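# Fractional Sample Sizes for the Commutator of two Gaussian Data Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2$ be independent real $p\times n$ matrices, $p\ge2$, with i.i.d. centered Gaussian columns and positive definite covariance matrices $\Sigma_1,\Sigma_2$. The characteristic function of the commutator $X_1X_2^\top-X_2X_1^\top$ is the $n$-th power of a fixed function. We ask for which non-integer $n>0$ this power is still a characteristic function. Unlike for the Wishart distribution, the answer depends on the covariance matrices. The exact condition is $n>p-2$ when $\Sigma_1^{-1}\Sigma_2$ has distinct eigenvalues, and $n>\lfloor p/2\rfloor-1$ when $\Sigma_1=\Sigma_2$. Every integer threshold in between also occurs. For an arbitrary pair we give upper and lower bounds in terms of the two largest eigenvalue multiplicities, and we decide when the commutator is infinitely divisible. In particular, the cross product of two independent centered nondegenerate Gaussian vectors in $\mathbb R^3$ is infinitely divisible if and only if $\Sigma_1^{-1}\Sigma_2$ has a repeated eigenvalue. For the anti-commutator, and for circular complex Gaussian data, the condition is $n>p-1$ for every positive definite pair.

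## 1. Introduction

Since Lévy [12] found that the Wishart distribution is not infinitely divisible, it has been known that the sample size of a matrix statistic cannot always be made a real parameter. By Gindikin's theorem [6], a real or complex $k\times k$ Wishart matrix with nonsingular covariance and $n$ degrees of freedom exists exactly when $n$ belongs to

$$\Lambda_k:=\{0,1,2,\dots\}\cup[k-1,\infty).$$

Proofs of necessity by moments are given in [17, 15]. There are extensions to non-central Wishart matrices [8], to homogeneous quadratic maps [7], and to negative powers of combinatorial polynomials [16]. Recently, Wei [18] showed that all sufficiently large negative powers of a hyperbolic polynomial are completely monotone. Exact thresholds are known mainly in the presence of a transitive group of symmetries. Without such a group the covariance can matter, as in the criterion of Griffiths [9] and Bapat [1] for infinite divisibility of squared Gaussian vectors.

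Hazarika and Paul [10] study the commutator and the anti-commutator

$$[X_1,X_2]=X_1X_2^*-X_2X_1^*,\qquad \{X_1,X_2\}=X_1X_2^*+X_2X_1^*$$

of two independent $p\times n$ data matrices with covariances $\Sigma_1,\Sigma_2$. For commuting covariances and $p/n\to c$, they derive the two limiting spectral distributions (LSDs), which agree up to a rotation. For real Gaussian data with identity covariance and integer $n$, exact eigenvalue densities of the commutator are found in [13, 2, 4].

We ask for which real $n$ the Gaussian commutator exists. We have not found this question in the literature. Conditioning on one of the two Wishart matrices shows that $n\ge p-1$ suffices, but the LSD suggests a much smaller threshold. Gindikin's threshold corresponds to $c=1$, where the Marčenko–Pastur law acquires an atom at zero. For identity covariance, the LSD in [10] acquires its atom at $c=2$. This points to a threshold near $p/2$.

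Our main contribution is to show that this guess is correct for real data with equal covariances and wrong for almost every pair of covariances. For $p\ge2$ and positive definite $\Sigma_1,\Sigma_2$, we obtain the following exact conditions.

| Matrix | Eigenvalues of $\Sigma_1^{-1}\Sigma_2$ | Exists for a non-integer $n>0$ iff |
|---|---|---|
| real commutator | all distinct | $n>p-2$ |
| real commutator | one of odd multiplicity $m$, the others simple | $n>p-(m+3)/2$ |
| real commutator | at least $p-1$ of them equal | $n>\lfloor p/2\rfloor-1$ |
| real anti-commutator | arbitrary | $n>p-1$ |
| either matrix, circular complex data | arbitrary | $n>p-1$ |

For the remaining multiplicity patterns of the real commutator we prove two-sided bounds, but we do not find the exact set. The results nevertheless decide infinite divisibility for every positive definite pair.

Section 2 sets up the model, and Section 3 constructs an auxiliary Wishart-type matrix. The main result is Theorem 4.1 in Section 4. Section 5 treats equal and nearly equal covariances, Section 6 infinite divisibility, and Section 7 the anti-commutator and complex data. Section 8 exhibits a further obstruction that can arise when two eigenvalues are repeated. The longer proofs are in the appendices.

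## 2. Model and preliminaries

**Notations:** $\mathbb A_p$ and $\mathbb S_p$ are the spaces of real skew-symmetric and real symmetric $p\times p$ matrices, with the inner product $\langle T,S\rangle=\frac12\operatorname{tr}(T^\top S)$. The imaginary unit is $\mathrm i$, and $\Re,\Im$ act entrywise. The direct sum of $h$ copies of $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ is $J_h$, and $\Delta(a)=\prod_{j<l}(a_l-a_j)$. Real quadratic forms are identified with symmetric matrices. We abbreviate "moment generating function" to MGF.

Let $x\sim N(0,\Sigma_1)$ and $y\sim N(0,\Sigma_2)$ be independent vectors in $\mathbb R^p$. For $T\in\mathbb A_p$ we have $\langle T,xy^\top-yx^\top\rangle=x^\top Ty$, and for $T\in\mathbb S_p$ we have $\langle T,xy^\top+yx^\top\rangle=x^\top Ty$. Conditioning on $y$ gives

$$\phi(T):=\mathbb E\,e^{\mathrm i x^\top Ty}=\det(I+\Sigma_2T^\top\Sigma_1T)^{-1/2}.\tag{2.1}$$

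With $n$ independent columns, $[X_1,X_2]$ and $\{X_1,X_2\}$ therefore have the characteristic function $\phi^n$, on $\mathbb A_p$ and $\mathbb S_p$ respectively.

**Definition 2.1.** The *Gindikin set of the commutator* is

$$\mathcal G^-:=\{n\ge0:\ \phi^n\text{ is a characteristic function on }\mathbb A_p\}.$$

The set $\mathcal G^+$ is defined in the same way on $\mathbb S_p$. Both contain the nonnegative integers.

**Definition 2.2.** We write $m_1\ge m_2$ for the two largest multiplicities among the distinct eigenvalues of $\Sigma_1^{-1}\Sigma_2$. If there is only one distinct eigenvalue, then $m_2=0$.

**Remark 2.1.** For invertible $g$ and $a>0$, replacing $(x,y)$ by $(gx,agy)$ transforms both matrices by an invertible linear map. Hence $\mathcal G^\pm$ depend only on the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, up to a common factor. We may take $\Sigma_1=I$ and let $\Sigma_2$ be any symmetric matrix with these eigenvalues. No commutativity assumption is needed.

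## 3. Wishart matrices of improper Gaussian vectors

The commutator is the imaginary part of the Gram matrix of $X_1-\mathrm iX_2$. When $\Sigma_1\ne\Sigma_2$, the columns of this matrix are improper, meaning that their law is not invariant under multiplication by $\mathrm i$. For improper vectors in $\mathbb C^r$, the real Wishart distribution provides a Gram matrix for $n\ge 2r-1$. We need one for all $n>r-1$.

Every real quadratic form on $\mathbb C^r$ can be written uniquely as

$$Q_{H,R}(z)=z^*Hz+\Re(z^\top Rz),$$

with $H$ Hermitian and $R$ complex symmetric. If $Q_{H,R}$ is positive definite, then so is $H$, and we put

$$\mathcal I(H,R)=\pi^{-r}\int_{\mathbb C^r}e^{-Q_{H,R}(z)}\,dz=(\det Q_{H,R})^{-1/2}.$$

Let $C_\lambda$ be the zonal polynomials of *real* symmetric matrices, viewed as functions of eigenvalues and indexed by partitions with at most $r$ parts. Write

$$[a]_\lambda=\prod_{j=1}^r\Big(a-\frac{j-1}2\Big)_{\lambda_j},\qquad {}_0F_1(a;M)=\sum_\lambda\frac{C_\lambda(M)}{[a]_\lambda\,|\lambda|!},$$

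where $(a)_l$ is the rising factorial. Integrals in $W$ run over the positive definite Hermitian $r\times r$ matrices, and $\widetilde\Gamma_r(n)=\int e^{-\operatorname{tr}W}(\det W)^{n-r}dW$.

**Theorem 3.1.** *If $Q_{H,R}$ is positive definite and $n>r-1$ is real, then*

$$\frac1{\widetilde\Gamma_r(n)}\int e^{-\operatorname{tr}HW}(\det W)^{n-r}\,{}_0F_1\Big(\frac{n+1}2;\frac14W\bar RW^\top R\Big)\,dW=\mathcal I(H,R)^n,\tag{3.1}$$

*and the integrand is positive.*

The proof, which combines classical identities for zonal polynomials, is in Appendix B.

**Corollary 3.1.** *Let $\zeta$ be a centered Gaussian vector in $\mathbb C^r$, nondegenerate as a vector in $\mathbb R^{2r}$, and let $L(\Theta)=\mathbb E\,e^{-\zeta^*\Theta\zeta}$. For every real $n>r-1$ there is a random positive definite Hermitian matrix $W$ such that*

$$\mathbb E\,e^{-\operatorname{tr}\Theta W}=L(\Theta)^n\qquad\text{whenever }\Theta+\Theta^*\ge0.$$

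*The power is the continuous branch that equals $1$ at $\Theta=0$.*

*Proof.* The density of $\zeta$ is proportional to some $e^{-Q_{H,R}}$. Give $W$ the density proportional to the integrand in (3.1). Applying (3.1) with $H+\Theta$ proves the identity on the open convex set of Hermitian $\Theta$ with $Q_{H+\Theta,R}>0$. On the tube over this set, $\mathbb E\,e^{-\operatorname{tr}\Theta W}$ and $L$ are holomorphic. Moreover $L$ has no zeros there, because $L^{-2}$ is a polynomial. The identity extends by analytic continuation. ∎

## 4. Gindikin set under an arbitrary pair of covariance matrices

**Theorem 4.1. Main Theorem:** *Let $p\ge2$, and let $\Sigma_1,\Sigma_2$ be real positive definite matrices. Then*

$$\Lambda_{p-\lceil m_1/2\rceil}\ \subseteq\ \mathcal G^-\ \subseteq\ \Lambda_{p-\lceil (m_1+m_2)/2\rceil}.\tag{4.1}$$

*The two bounds coincide if $m_2=0$, or if $m_2=1$ and $m_1$ is odd. In particular, if $\Sigma_1^{-1}\Sigma_2$ has distinct eigenvalues, then*

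$$\mathcal G^-=\{0,1,2,\dots\}\cup[p-2,\infty).$$

**Remark 4.1.** It follows that the commutator exists for *every* positive definite pair exactly when $n\in\Lambda_{p-1}$. It exists for *some* such pair exactly when $n\in\Lambda_{\lfloor p/2\rfloor}$. The cases of equality realize each $\Lambda_k$ with $\lfloor p/2\rfloor\le k\le p-1$.

**Remark 4.2.** Let $p\to\infty$ with $n$ non-integer, and suppose that $p/n\to c$, $m_1/p\to\theta$ and $m_2/p\to0$. By (4.1), the commutator exists for all large $p$ if $c<2/(2-\theta)$. It fails to exist for all large $p$ if $c>2/(2-\theta)$. An arbitrarily small perturbation of $\Sigma_1=\Sigma_2$ can thus move the critical ratio from $2$ to $1$ without changing the LSD.

### 4.1. Sketch of the proof

For existence, we rescale so that $m_1$ rows of $X_1-\mathrm iX_2$ are proper. Corollary 3.1 supplies the Gram matrix of the other rows. A Bartlett-type decomposition then leaves an $m_1\times m_1$ commutator with identity covariance, which we construct separately.

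For non-existence, we tilt the distribution exponentially towards a singular boundary point of the domain of its MGF. After rescaling, the limit is a linear image of a Wishart matrix with $n$ degrees of freedom. An inverse eigenvalue problem produces a boundary point at which this image contains a full Hermitian Gram matrix of size $p-\lceil(m_1+m_2)/2\rceil$. A moment argument in the manner of [17, 15] then applies.

### 4.2. Existence

**Lemma 4.1. Identity covariance:** *Let $m\ge2$ and $\nu\ge\lfloor m/2\rfloor-1$. Then $\det(I+T)^{-\nu}$ is a characteristic function on $\mathbb A_m$.*

The proof is in Appendix C. It uses the Harish-Chandra integral as in [4], with a mixing construction of the kind used for Pólya ensembles in [5].

*Proof of the first inclusion in (4.1).* Put $m=m_1$ and $r=p-m$. Since integers are admissible, we may assume $n>p-\lceil m/2\rceil-1$. By Remark 2.1, take $\Sigma_1=I_p$ and $\Sigma_2=D\oplus I_m$. If $r=0$, then $\phi(T)=\det(I+T)^{-1}$ and Lemma 4.1 applies. So let $r\ge1$.

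For $T\in\mathbb A_p$ and Hermitian $M$,

$$e^{\mathrm i\langle T,\,2\Im M\rangle}=e^{-\operatorname{tr}TM}.\tag{4.2}$$

Let $z=(x-\mathrm iy)/\sqrt2$, so that $2\Im(zz^*)=xy^\top-yx^\top$. Split $z$ into its first $r$ coordinates $\zeta$ and its last $m$ coordinates $\gamma$. Then $\gamma$ is a standard complex Gaussian vector independent of $\zeta$. Partition $T$ in the same way. For fixed $\zeta$, Gaussian integration gives

$$\mathbb E_\gamma\,e^{-z^*Tz}=\frac{e^{-\zeta^*\Theta\zeta}}{\det(I+T_{22})},\qquad \Theta=T_{11}+T_{21}^\top(I+T_{22})^{-1}T_{21}.\tag{4.3}$$

The Hermitian part of $\Theta$ is $T_{21}^\top(I+T_{22}^\top T_{22})^{-1}T_{21}\ge0$. Averaging over $\zeta$, we get

$$\phi(T)=\det(I+T_{22})^{-1}L(\Theta).\tag{4.4}$$

Thus $L(\Theta)>0$ for all $T\in\mathbb A_p$. By connectedness, the branch of $L(\Theta)^n$ in Corollary 3.1 is the positive one.

Since $n>r-1$, we can take $W$ as in that corollary. Let $G$ be an independent $m\times r$ standard complex Gaussian matrix, and put

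$$F=\begin{pmatrix}W^{1/2}\\G\end{pmatrix},\qquad S'=2\Im(FF^*).$$

Applying (4.2) and (4.3) to each of the $r$ columns of $F$ gives

$$\mathbb E\,e^{\mathrm i\langle T,S'\rangle}=\det(I+T_{22})^{-r}\,\mathbb E\,e^{-\operatorname{tr}\Theta W}=\det(I+T_{22})^{n-r}\phi(T)^n.$$

If $m=1$, then $T_{22}=0$ and $S'$ has characteristic function $\phi^n$. If $m\ge2$, then $n-r>\lfloor m/2\rfloor-1$. Lemma 4.1 gives an independent $S''\in\mathbb A_m$ with characteristic function $\det(I+T_{22})^{-(n-r)}$. The sum $S'+(0\oplus S'')$ has characteristic function $\phi^n$. ∎

### 4.3. Non-existence

Let $\mathcal T$ be a linear space of real square matrices, and let $B$ be positive definite. Let $T_0\in\mathcal T$ be such that $B-T_0^\top T_0$ is positive semi-definite, with kernel $K\neq0$. Write $B_K$ for the restriction of the form $B$ to $K$, and define a space of quadratic forms on $K$ by

$$\mathcal V=\big\{(T_0^\top T+T^\top T_0)|_K:\ T\in\mathcal T\big\}.$$

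**Lemma 4.2. Boundary limit:** *Suppose that $n>0$ and that $\det(I+B^{-1}T^\top T)^{-n/2}$ is a characteristic function on $\mathcal T$.*

1. *There is a random linear functional $\ell$ on $\mathcal V$ such that, for all $V\in\mathcal V$ near $0$,*
$$\mathbb E\,e^{-\ell(V)}=\det(I+B_K^{-1}V)^{-n/2}.\tag{4.5}$$
2. *Let $f_1,\dots,f_k:K\to\mathbb C$ be real-linear maps that are linearly independent over $\mathbb C$. If $\Re(f_a\bar f_b)$ and $\Im(f_a\bar f_b)$ belong to $\mathcal V$ for all $a,b$, then $n\in\Lambda_k$.*

**Lemma 4.3. Inverse eigenvalue problem:** *Given $b_1>\dots>b_q>0$, there are $T\in\mathbb A_q$ and $u\in\mathbb R^q$ such that $T^\top T+uu^\top$ has eigenvalues $b_1,\dots,b_q$ and the vectors $u,Tu,T^2u,\dots$ span $\mathbb R^q$.*

Both lemmas are proved in Appendix D.

*Proof of the second inclusion in (4.1).* Let $n\in\mathcal G^-$ with $n>0$. Take $\Sigma_1=I$, $B=\Sigma_2^{-1}$ and $\mathcal T=\mathbb A_p$. By Remark 2.1, only the eigenvalues of $B$ are prescribed.

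**Step 1: Choice of the boundary point.** If $m_2\ge1$, put $h=\lceil(m_1-m_2)/2\rceil$ and $d=m_2$. If $m_2=0$, put $h=\lfloor p/2\rfloor$ and $d=p-2h$. In both cases $2h\le m_1$ and

$$h+d=\lceil(m_1+m_2)/2\rceil.$$

Remove from the spectrum of $B$ exactly $2h$ copies of an eigenvalue $b$ of multiplicity $m_1$. The largest remaining multiplicity is $d$. The remaining eigenvalues can therefore be split into $d$ nonempty lists, each without repetitions.

Lemma 4.3 gives pairs $(T_1,u_1),\dots,(T_d,u_d)$ for these lists. Regarding each $u_j$ as a vector in its own block, set

$$T_0=\sqrt b\,J_h\oplus T_1\oplus\dots\oplus T_d,\qquad B=T_0^\top T_0+\sum_{j=1}^du_ju_j^\top.$$

This $B$ has the prescribed eigenvalues. Moreover,

$$K=\{u_1,\dots,u_d\}^\perp=\mathbb R^{2h}\oplus K',\qquad \dim K'=p-2h-d.$$

**Step 2: The orthogonal complement of $\mathcal V$.** Let $N$ be symmetric with range in $K$. It is orthogonal to $\mathcal V$ exactly when $\operatorname{tr}(NT_0^\top T)=0$ for all $T\in\mathbb A_p$. This says that $NT_0^\top$ is symmetric, that is,

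$$NT_0+T_0N=0.\tag{4.6}$$

Since $Nu_j=0$, equation (4.6) gives $NT_0^lu_j=(-T_0)^lNu_j=0$ for all $l\ge0$. These vectors $T_0^lu_j$ span the last $d$ blocks. Hence $N=N_0\oplus0$, where $N_0J_h=-J_hN_0$.

**Step 3: The linear forms.** Let $v_1,\dots,v_k$ consist of a real basis of $K'$ and a complex basis of $\ker(J_h-\mathrm iI)\subset\mathbb C^{2h}$. Then $k=p-d-h$. The forms $f_a(\eta)=v_a^\top\eta$ on $K$ are linearly independent over $\mathbb C$.

The trace pairing of $f_a\bar f_b$ with a matrix $N$ from Step 2 is $v_b^*Nv_a$. It vanishes if $v_a$ or $v_b$ lies in $K'$. Otherwise $Nv_a$ lies in $\ker(J_h+\mathrm iI)$, which is orthogonal to $v_b$, so it vanishes again. Thus the real and imaginary parts of $f_a\bar f_b$ lie in $\mathcal V$. Lemma 4.2 gives $n\in\Lambda_k$, with $k=p-\lceil(m_1+m_2)/2\rceil$. ∎

## 5. Special Case: Equal and nearly equal covariance matrices

**Theorem 5.1.** *Under the conditions of Theorem 4.1, suppose that $\Sigma_2-a\Sigma_1$ has rank at most one for some $a>0$. Then $\mathcal G^-=\Lambda_{\lfloor p/2\rfloor}$.*

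*Proof.* If the rank is zero, then $m_1=p$ and $m_2=0$, and the claim follows from (4.1). If the rank is one, then $m_1=p-1$ and $m_2=1$, so (4.1) gives $\mathcal G^-\subseteq\Lambda_{\lfloor p/2\rfloor}$.

For the converse, use (4.4) with $r=1$. Now $D>0$ and $\Theta\ge0$ are scalars. Let $n>0$, let $U\sim\operatorname{Beta}(n/2,n/2)$, and put $\vartheta=U+(1-U)D$. For two independent gamma variables of the same scale, the sum is independent of the ratio. This gives

$$L(\Theta)^n=(1+\Theta)^{-n/2}(1+D\Theta)^{-n/2}=\mathbb E\,(1+\vartheta\Theta)^{-n}.$$

By (4.3), $\det(I+T_{22})^{-1}(1+\vartheta\Theta)^{-1}$ is the function (2.1) for the equal pair $\Sigma_1=\Sigma_2=(\vartheta)\oplus I_{p-1}$. So $\phi^n$ is a mixture of characteristic functions whenever $n\in\Lambda_{\lfloor p/2\rfloor}$. ∎

**Remark 5.1.** For odd $p$ and rank one, this shows that the first inclusion in (4.1) can be strict.

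## 6. Infinite divisibility and the Gaussian cross product

**Theorem 6.1.** *Under the conditions of Theorem 4.1, let $n\ge1$ be an integer. Then $[X_1,X_2]$ is infinitely divisible if and only if either $p=2$, or $p=3$ and $\Sigma_1^{-1}\Sigma_2$ has a repeated eigenvalue.*

*Proof.* Since $\phi>0$, infinite divisibility is equivalent to $\mathcal G^-=[0,\infty)=\Lambda_1$. In the listed cases this holds by Theorem 5.1. In all other cases, (4.1) gives $\mathcal G^-\subseteq\Lambda_2=\{0\}\cup[1,\infty)$. ∎

For $p=3$, the entries of $xy^\top-yx^\top$ above the diagonal are, up to sign and order, those of $x\times y$. Theorems 4.1 and 6.1 therefore give the following.

**Corollary 6.1.** *Let $x,y$ be independent centered Gaussian vectors in $\mathbb R^3$ with positive definite covariances $\Sigma_1,\Sigma_2$. If $\Sigma_1^{-1}\Sigma_2$ has a repeated eigenvalue, then $x\times y$ is infinitely divisible. Otherwise its convolution power of order $n>0$ exists exactly when $n\ge1$.*

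**Remark 6.1.** Write $Tv=t\times v$. The MGF of $x\times y$ is singular on the surface $\det(\Sigma_2^{-1}-T^\top\Sigma_1T)=0$. This is Fresnel's equation for a crystal with permittivity $\Sigma_2^{-1}$ and permeability $\Sigma_1^{-1}$. Distinct eigenvalues correspond to a biaxial crystal. The boundary point used in Section 4.3 is then one of the conical points responsible for Hamilton's conical refraction.

## 7. The Anti-Commutator Matrix and complex data

For circular complex Gaussian data, the one-sample characteristic functions are again positive. We define the Gindikin sets through their powers, as before.

**Theorem 7.1.** *For real positive definite $\Sigma_1,\Sigma_2$, we have $\mathcal G^+=\Lambda_p$. For independent centered circular complex Gaussian data with positive definite Hermitian covariances, the commutator and the anti-commutator both have Gindikin set $\Lambda_p$.*

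*Proof.* As noted in [10], $[X_1,\mathrm iX_2]=-\mathrm i\{X_1,X_2\}$. For circular data, $\mathrm iX_2$ has the law of $X_2$. It is therefore enough to treat the anti-commutator over each field.

Given $x$, the one-sample characteristic function has the form $e^{-x^*M_Tx}$ with $M_T\ge0$. For $n>p-1$, let $W$ be a Wishart matrix with $n$ degrees of freedom and covariance $\Sigma_1$. Let $Y$ be independent of $W$, with $p$ independent columns distributed as $y$. Then $W^{1/2}Y^*+YW^{1/2}$ has characteristic function

$$\mathbb E\,e^{-\operatorname{tr}M_TW}=\big(\mathbb E\,e^{-x^*M_Tx}\big)^n.$$

This proves existence on $\Lambda_p$.

For the converse, normalize $x$ to be standard in $\mathbb R^p$, or in $\mathbb C^p=\mathbb R^{2p}$, and let $B$ be the precision matrix of $y$. In the complex case $B$ is complex-linear. Apply Lemma 4.2 with $\mathcal T$ the symmetric, respectively Hermitian, matrices and with $T_0=B^{1/2}$. Then $K$ is the whole space. Since $T_0$ is positive definite, $T\mapsto T_0T+TT_0$ is a bijection of $\mathcal T$, and so $\mathcal V=\mathcal T$. Taking $f_1,\dots,f_p$ to be the coordinates gives $n\in\Lambda_p$. ∎

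## 8. Two repeated eigenvalues

In every case settled above, $\mathcal G^-$ equals the right side of (4.1). This does not hold in general.

**Theorem 8.1.** *Under the conditions of Theorem 4.1, let $p=8$ and $m_1=m_2=4$, so that the right side of (4.1) is $\{0,1,2\}\cup[3,\infty)$. Then $\mathcal G^-$ contains no point of $(3,13/4)$.*

The proof is in Appendix E.

The exact set $\mathcal G^-$ remains undetermined in two situations. The first is $m_2\ge2$. The second is $m_2=1$ with $m_1$ even and $m_1\le p-2$, where (4.1) leaves a single open interval of length one undecided.

## References

[1] R. B. Bapat. Infinite divisibility of multivariate gamma distributions and M-matrices. *Sankhyā Ser. A* 51, 1989.

[2] M. Defosseux. Orbit measures, random matrix theory and interlaced determinantal processes. *Ann. Inst. H. Poincaré Probab. Statist.* 46, 2010.

[3] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

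[4] P. J. Forrester, J. R. Ipsen, D.-Z. Liu and L. Zhang. Orthogonal and symplectic Harish-Chandra integrals and matrix product ensembles. arXiv:1711.10691.

[5] Y.-P. Förster, M. Kieburg and H. Kösters. Polynomial ensembles and Pólya frequency functions. *J. Theoret. Probab.* 34, 2021.

[6] S. G. Gindikin. Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl.* 9, 1975.

[7] P. Graczyk and H. Ishi. Riesz measures and Wishart laws associated to quadratic maps. *J. Math. Soc. Japan* 66, 2014.

[8] P. Graczyk, J. Małecki and E. Mayerhofer. A characterization of Wishart processes and Wishart distributions. *Stochastic Process. Appl.* 128, 2018.

[9] R. C. Griffiths. Characterization of infinitely divisible multivariate gamma distributions. *J. Multivariate Anal.* 15, 1984.

[10] J. Hazarika and D. Paul. Limiting spectral distribution of the commutator of two data matrices. arXiv:2503.00014.

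[11] A. T. James. Zonal polynomials of the real positive definite symmetric matrices. *Ann. of Math.* 74, 1961.

[12] P. Lévy. The arithmetical character of the Wishart distribution. *Proc. Cambridge Philos. Soc.* 44, 1948.

[13] T. Lueck, H.-J. Sommers and M. R. Zirnbauer. Energy correlations for a random matrix model of disordered bosons. *J. Math. Phys.* 47, 2006.

[14] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[15] S. D. Peddada and D. St. P. Richards. Proof of a conjecture of M. L. Eaton on the characteristic function of the Wishart distribution. *Ann. Probab.* 19, 1991.

[16] A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* 213, 2014.

[17] D. N. Shanbhag. The Davidson–Kendall problem and related results on the structure of the Wishart distribution. *Austral. J. Statist.* 30A, 1988.

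[18] D. Wei. Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity. arXiv:2609.31592.

## Appendix A. Standard results used in the proofs

**R1. Zonal polynomials** ([11] and [14, Chapter 7]). If $M$ has nonnegative eigenvalues, then $C_\lambda(M)\ge0$. If the eigenvalues lie in $[0,1)$, then

$$\det(I-M)^{-a}=\sum_\lambda\frac{[a]_\lambda C_\lambda(M)}{|\lambda|!}.$$

As $R$ ranges over symmetric matrices, the polynomials $M\mapsto C_\lambda(MR)$ on symmetric matrices span an irreducible $GL_r$-module under $(g\cdot f)(M)=f(g^\top Mg)$. Its highest weight is $2\lambda$.

**R2. Complex Wishart moments** ([3, Lemma XI.2.3], for the Hermitian cone). Let $q$ be a matrix coefficient of the irreducible polynomial representation of $GL_r(\mathbb C)$ with highest weight $\mu$. For $n>r-1$ and $H>0$,

$$\frac1{\widetilde\Gamma_r(n)}\int e^{-\operatorname{tr}HW}(\det W)^{n-r}q(W)\,dW=(\det H)^{-n}\,q(H^{-1})\prod_{j=1}^r(n-j+1)_{\mu_j}.$$

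**R3. Harish-Chandra integral** ([4, (1.4)]). Let $A,T\in\mathbb A_{2k+1}$ have eigenvalues $0,\pm\mathrm is_a$ and $0,\pm\mathrm it_b$. With normalized Haar measure and a constant $c_k\ne0$,

$$\int_{O(2k+1)}e^{\mathrm i\langle T,OAO^\top\rangle}dO=c_k\,\frac{\det\big[\sin(s_at_b)/(s_at_b)\big]_{a,b\le k}}{\Delta(s^2)\Delta(t^2)}.$$

**R4. Matrix Bessel function** ([14, Theorem 7.4.1]). Let $O$ be uniformly distributed on the real $N\times r$ matrices with orthonormal columns, $N\ge r$. Then

$$\mathbb E\exp\Big(\sum_{j=1}^r\sigma_jO_{jj}\Big)={}_0F_1\Big(\frac N2;\frac14\operatorname{diag}(\sigma_1^2,\dots,\sigma_r^2)\Big).$$

**R5. Moment generating functions.** A finite measure on a Euclidean space is determined by its Laplace transform near $0$, provided that the transform is finite there. If MGFs converge pointwise to a finite function near $0$, the limit is an MGF there. An MGF that agrees near $0$ with an entire function agrees with it everywhere.

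## Appendix B. Proof of Theorem 3.1

Define the polynomial $q_\lambda(Y)=C_\lambda(Y\bar RY^\top R)$ on complex $r\times r$ matrices.

Let $Y$ be positive definite Hermitian, and put $R_Y=(Y^{1/2})^\top RY^{1/2}$. Then

$$R_Y^*R_Y=Y^{1/2}\bar RY^\top RY^{1/2},\tag{B.1}$$

which is similar to $Y\bar RY^\top R$. Hence $q_\lambda(Y)\ge0$ by R1. Since $[(n+1)/2]_\lambda>0$ for $n>r-1$, the integrand in (3.1) is positive.

Next, $q_\lambda(Y)=C_\lambda(Y^\top RY\bar R)=(Y\cdot f)(R)$, where $f(M)=C_\lambda(M\bar R)$. By R1, $q_\lambda$ is a matrix coefficient of the representation with highest weight $2\lambda$. The corresponding factor in R2 is

$$\prod_{j=1}^r(n-j+1)_{2\lambda_j}=4^{|\lambda|}\Big[\frac n2\Big]_\lambda\Big[\frac{n+1}2\Big]_\lambda,$$

by the duplication formula $(a)_{2l}=4^l(a/2)_l((a+1)/2)_l$. All terms are nonnegative, so we may integrate term by term. The left side of (3.1) becomes

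$$(\det H)^{-n}\sum_\lambda\frac{[n/2]_\lambda\,q_\lambda(H^{-1})}{|\lambda|!}.\tag{B.2}$$

Let $\sigma_j$ be the singular values of the complex symmetric matrix $R_{H^{-1}}$. By Takagi's factorization, a substitution $z=H^{-1/2}Uw$ with $U$ unitary turns $Q_{H,R}$ into

$$\sum_j\big((1+\sigma_j)(\Re w_j)^2+(1-\sigma_j)(\Im w_j)^2\big).$$

Thus $\sigma_j<1$ and $\mathcal I(H,R)=(\det H)^{-1}\prod_j(1-\sigma_j^2)^{-1/2}$. By (B.1) and R1, the expression (B.2) equals $(\det H)^{-n}\prod_j(1-\sigma_j^2)^{-n/2}$, which is $\mathcal I(H,R)^n$. ∎

## Appendix C. Proof of Lemma 4.1

Put $k=\lfloor m/2\rfloor$. The integer value $\nu=k-1$ is realized by an ordinary commutator, so let $\nu>k-1$. We may assume $m=2k+1$, because the even case follows by taking a principal submatrix.

The length of a $N(0,2wI_3)$ vector has density

$$\rho(s,w)=\frac{s^2}{2\sqrt\pi\,w^{3/2}}\,e^{-s^2/(4w)},\qquad\text{so that}\qquad\int_0^\infty\rho(s,w)\frac{\sin st}{st}\,ds=e^{-wt^2}.$$

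On the region $0<s_1<\dots<s_k$, $0<w_1<\dots<w_k$, consider the function

$$\Delta(s^2)\,\det[\rho(s_a,w_b)]\,\Delta(w)\prod_{b=1}^kw_b^{\nu-k}e^{-w_b}.\tag{C.1}$$

It is positive, because $\det[e^{\alpha_a\beta_b}]>0$ for increasing sequences, here $\alpha_a=s_a^2$ and $\beta_b=-1/(4w_b)$. It is integrable, because $\int s^{2j}\rho(s,w)\,ds$ is a constant times $w^j$ and $\nu-k>-1$.

Draw $(s,w)$ from the density proportional to (C.1). Let $S$ be the conjugate of $s_1J_1\oplus\dots\oplus s_kJ_1\oplus(0)$ by an independent Haar orthogonal matrix. Apply R3, and then Andréief's identity in $s$ and in $w$. This shows that $\mathbb E\,e^{\mathrm i\langle T,S\rangle}$ is a constant multiple of

$$\frac1{\Delta(t^2)}\det\Big[\int_0^\infty w^{\nu-k+j-1}e^{-w(1+t_a^2)}\,dw\Big]_{a,j}=\frac{\det[(1+t_a^2)^{k-j}]_{a,j}}{\Delta(t^2)}\prod_{j=1}^k\frac{\Gamma(\nu-k+j)}{(1+t_j^2)^{\nu}}.$$

The first quotient on the right is a constant sign, and $\prod_j(1+t_j^2)=\det(I+T)$. Letting $T\to0$ fixes the constant. ∎

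## Appendix D. Proofs related to Section 4.3

### D.1. Proof of Lemma 4.2

**Part 1.** Let $S\in\mathcal T$ have the given characteristic function. For $T\in\mathcal T$, let $\mu_j\ge0$ be the eigenvalues of $B^{-1}T^\top T$. Then $\langle T,S\rangle$ has characteristic function $\prod_j(1+\mu_jt^2)^{-n/2}$. It therefore has the law of $\sum_j\sqrt{\mu_j}(\gamma_j-\gamma_j')$, with independent gamma variables of shape $n/2$. Consequently,

$$\mathbb E\,e^{\langle T,S\rangle}=\Big(\frac{\det(B-T^\top T)}{\det B}\Big)^{-n/2}\qquad\text{whenever }B-T^\top T>0.\tag{D.1}$$

For $0<\varepsilon<1$ put $T_\varepsilon=\sqrt{1-\varepsilon}\,T_0$ and

$$M_\varepsilon(T)=B-(T_\varepsilon-\varepsilon T)^\top(T_\varepsilon-\varepsilon T).$$

As $\varepsilon\to0$,

$$M_\varepsilon(T)=(B-T_0^\top T_0)+\varepsilon\,(T_0^\top T_0+T_0^\top T+T^\top T_0)+O(\varepsilon^2).$$

Let $V_T=(T_0^\top T+T^\top T_0)|_K$. The block of $M_\varepsilon(T)$ on $K^\perp$ converges to a positive definite matrix that does not depend on $T$. Since $T_0^\top T_0=B$ on $K$, the Schur complement on $K$ is $\varepsilon(B_K+V_T)+O(\varepsilon^2)$. So if $B_K+V_T>0$, then $M_\varepsilon(T)>0$ for small $\varepsilon$.

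Let $\mathbb E_\varepsilon$ denote expectation under the law of $S$ tilted by $e^{\langle T_\varepsilon,S\rangle}$. By (D.1),

$$\mathbb E_\varepsilon\,e^{-\langle T,\varepsilon S\rangle}=\Big(\frac{\det M_\varepsilon(T)}{\det M_\varepsilon(0)}\Big)^{-n/2}\longrightarrow\det(I+B_K^{-1}V_T)^{-n/2}.$$

By R5, the limit equals $\mathbb E\,e^{-\langle T,\Xi\rangle}$ near $T=0$, for some random $\Xi\in\mathcal T$. If $V_T=0$, then $\langle T,\Xi\rangle=0$ almost surely. Thus $\ell(V_T):=\langle T,\Xi\rangle$ is well defined and satisfies (4.5).

**Part 2.** Extend $\ell$ complex-linearly, and define a random Hermitian matrix by $W_{ab}=\ell(f_a\bar f_b)$. For $c\in\mathbb C^k$ we have $c^*Wc=\ell(V)$, where $V=|\sum_a\bar c_af_a|^2$ is positive semi-definite. By (4.5), $\ell(V)$ has the law of a nonnegative combination of independent gamma variables. Letting $c$ run over a countable dense set, we conclude that $W\ge0$ almost surely.

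Let $W_{[j]}$ be the leading $j\times j$ block of $W$. Then $\mathbb E\det W_{[j]}$ is a fixed combination of derivatives at $0$ of the right side of (4.5). That combination is a polynomial in $n$, which we identify from its values at positive integers.

For integer $n$, the right side of (4.5) is the Laplace transform of $V\mapsto\sum_{l=1}^nV(\eta_l)$. Here the $\eta_l\in K$ are independent, with density proportional to $e^{-\eta^\top B\eta}$. The corresponding matrix is $\sum_l\zeta_l\zeta_l^*$, with $\zeta_l=(f_a(\eta_l))_{a\le k}$. The matrix $\Omega=\mathbb E\,\zeta_1\zeta_1^*$ is positive definite, because the $f_a$ are linearly independent over $\mathbb C$. The Cauchy–Binet formula gives

$$\mathbb E\det W_{[j]}=n(n-1)\cdots(n-j+1)\det\Omega_{[j]}.$$

This identity therefore holds for the given real $n$ too. If $n\notin\Lambda_k$, then $j=\lfloor n\rfloor+2$ is at most $k$ and makes the right side negative. This contradicts $W\ge0$. ∎

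### D.2. Proof of Lemma 4.3

Put $q'=\lceil q/2\rceil$ and $b_{q+1}=0$. Expand in partial fractions:

$$\prod_{j=1}^{q'}\frac{t-b_{2j-1}}{t-b_{2j}}=1-\sum_{j=1}^{q'}\frac{c_j}{t-b_{2j}}.$$

The residue of the left side at $b_{2j}$ has $j$ negative factors in its numerator and $j-1$ in its denominator. Hence $c_j>0$.

Let $T$ be block diagonal with blocks $\sqrt{b_{2j}}\,J_1$ for $j\le q/2$, followed by a $1\times1$ zero block if $q$ is odd. Choose $u$ with squared length $c_j$ in the $j$-th block. Then

$$\det(tI-T^\top T-uu^\top)=\det(tI-T^\top T)\Big(1-\sum_j\frac{c_j}{t-b_{2j}}\Big)=\prod_{j=1}^q(t-b_j).$$

The complex eigenvalues of $T$ are distinct. Since $u$ is real and nonzero in every block, it has a nonzero component along every eigenvector. Therefore $u,Tu,T^2u,\dots$ span $\mathbb R^q$. ∎

## Appendix E. Proof of Theorem 8.1

Suppose that $n\in\mathcal G^-$ and $3<n<4$. For complex symmetric $4\times4$ matrices $R$, put

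$$\Psi_n(R)={}_0F_1\Big(\frac{n+1}2;\frac14R^*R\Big).$$

This is an entire function of the real coordinates of $R$. It is unchanged by $R\mapsto U^\top RU$ for unitary $U$.

**Step 1: A restriction of $\Psi_n$ is an MGF.** Take $\Sigma_1=I$ and $B=\Sigma_2^{-1}=b_1I_4\oplus b_2I_4$, with $b_1\ne b_2$. Let $T_0=\sqrt{b_1}J_2\oplus\sqrt{b_2}J_2$. Then $K=\mathbb R^8$, which we identify with $\mathbb C^2\oplus\mathbb C^2$ by means of $J_2\oplus J_2$.

A solution $N$ of (4.6) commutes with $T_0^2=-B$. The solutions are therefore the block diagonal symmetric matrices whose blocks anticommute with $J_2$. These are the forms $Q_{0,R}$ with $R$ block diagonal. It follows that

$$\mathcal V=\{Q_{\Theta,R}:\ \Theta\text{ Hermitian},\ R\in\mathcal E\},$$

where $\mathcal E$ consists of the complex symmetric matrices whose two diagonal $2\times2$ blocks vanish.

Write the functional of Lemma 4.2 as $\ell(Q_{\Theta,R})=\operatorname{tr}\Theta W-\xi(R)$, and let $H=b_1I_2\oplus b_2I_2$. For small $\Theta$ and $R$, equation (4.5) reads

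$$\mathbb E\,e^{-\operatorname{tr}\Theta W+\xi(R)}=\big(\mathcal I(H+\Theta,R)/\mathcal I(H,0)\big)^n.$$

Compare this with (3.1), for $R$ in a countable dense subset of a neighborhood of $0$, and use R5 and (B.1). We find that $W$ has a complex Wishart density. Moreover, for almost every $W$, the conditional MGF of $\xi$ is

$$R\mapsto\Psi_n\big((W^{1/2})^\top RW^{1/2}\big).$$

By unitary invariance, $R\mapsto\Psi_n(g^\top Rg)$ is an MGF on $\mathcal E$ for a dense set of $g\in GL_4(\mathbb C)$. By R5, this holds for every $g$. Hence, for any two complementary planes $E_1,E_2\subset\mathbb C^4$, the function $\Psi_n$ is an MGF on

$$\mathcal E'=\{R=R^\top:\ v^\top Rv=0\text{ for all }v\in E_1\cup E_2\}.$$

This space has real dimension $8$.

**Step 2: Choice of the planes.** Let $J,J'$ be left multiplication by two anticommuting imaginary unit quaternions on $\mathbb R^4$. Take $E_1=\ker(J-\mathrm iI)$ and $E_2=\ker(J'-\mathrm iI)$. These planes are complementary, since $JJ'=-J'J$. A real symmetric matrix lies in $\mathcal E'$ exactly when it commutes with $J$ and $J'$, that is, when it is a multiple of $I$.

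The nuclear norm $\|\cdot\|_*$ is smooth near $I$, and for complex symmetric $R$,

$$\|I+R\|_*=4+\Re\operatorname{tr}R+\tfrac12\|\Im R\|_F^2+O(\|R\|^3).$$

The quadratic term is positive definite on the $7$-dimensional space $\mathcal E_0=\{R\in\mathcal E':\Re\operatorname{tr}R=0\}$. So $\|\cdot\|_*$ is strongly convex on a small closed ball $\mathcal U\subset I+\mathcal E_0$ centered at $I$.

**Step 3: Asymptotics.** We claim that, up to positive constant factors and uniformly for $R\in\mathcal U$ and $t\ge1$,

$$\Psi_n(tR)\asymp t^{3-2n}\,e^{t\|R\|_*}.\tag{E.1}$$

For $l\in\{3,4,5\}$, R4 writes $\Psi_l(tR)$ as an integral over a compact manifold of dimension $4l-6$, with $\sigma_j$ the singular values of $tR$. The exponent has a unique maximum, which is nondegenerate and has value $t\|R\|_*$. Laplace's method gives (E.1) with $l$ in place of $n$.

Each coefficient $1/[(n+1)/2]_\lambda$ is log-convex in $n>2$, and hence so is $\Psi_n$. Therefore

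$$\Psi_4^{\,5-n}\,\Psi_5^{\,n-4}\le\Psi_n\le\Psi_3^{\,4-n}\,\Psi_4^{\,n-3},$$

which proves (E.1).

**Step 4: Conclusion.** By Step 1, $\Psi_n(R)=\mathbb E\,e^{\xi'(R)}$ on $\mathcal E'$ for some random linear functional $\xi'$. The upper bound in (E.1) implies that, almost surely, $\xi'(R)\le\|R\|_*$ for all $R\in\mathcal U$.

The function $\|R\|_*-\xi'(R)$ is thus nonnegative on $\mathcal U$, and it is strongly convex with a nonrandom modulus. It is therefore at least $a\|R-R_0\|_F^2$, where $R_0$ is its minimizer on $\mathcal U$ and $a>0$ is nonrandom. Integrating over $\mathcal U$ and taking expectations, we obtain

$$\int_{\mathcal U}e^{-t\|R\|_*}\,\Psi_n(tR)\,dR\le Ct^{-7/2}.$$

By (E.1), the left side is of order $t^{3-2n}$. Hence $2n-3\ge7/2$, that is, $n\ge13/4$. ∎
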